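\documentclass{llncs}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}

\title{A Short Analysis of Landmark Clustering Given the Approximation
Stability of the Min-Sum Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of clustering a point set when distances are available
only through \emph{one versus all} queries. Voevodski, Balcan, R\"oglin, Teng
and Xia showed that growing balls around a few random landmarks recovers the
target clustering up to a small error, provided that its clusters are large and
the balanced $k$-median (or min-sum) objective is approximation stable. We give
a short, self-contained proof of their theorem. Stability enters through one
transfer of points between two clusters, and the correctness of the algorithm
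follows from one loop invariant. The threshold, the cluster size condition, the
number of queries and the runtime are unchanged, and the error bound is
slightly smaller.
\end{abstract}

\section{Introduction}

Protein databases are often too large for every pair of sequences to be
compared. It is much cheaper to pick a few sequences and search each of them
against the whole database. Voevodski et al.~\cite{vbrtx} modeled such a search
as a \emph{one versus all} distance query, and asked how many queries are needed
to cluster accurately. They worked under the approximation stability assumption
of Balcan, Blum and Gupta~\cite{bbg}, which says that every clustering of nearly
optimal cost is close to the desired one. After treating the $k$-median
objective in~\cite{vbrtx}, they turned in~\cite{minsum} to the min-sum objective
and its relative, balanced $k$-median. Here the clusters can lie at very
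different scales, because a small cluster can afford a large diameter. The main
result of~\cite{minsum} (Theorem~1 there) is that the algorithm
\emph{Landmark-Clustering-Min-Sum} nevertheless finds an accurate clustering
with few queries.

Our contribution is a simpler proof of that theorem. The proof in~\cite{minsum},
which is the only one we know of, has three stages. It quotes from~\cite{bbg} a
bound on the number of points that have a cheap second center, and deduces that
the clusters have well-separated cores. It then analyzes an idealized process
with a continuously growing radius, by ordering the remaining clusters by size
and finding a safe range of radii after each removal. Finally, it argues that
the actual algorithm simulates this process, with an exception for the last
cluster.

We replace the first stage by a direct argument about two clusters: if their
cores were close, moving $\lceil \epsilon n\rceil$ points from the larger to the
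smaller would contradict stability. Second centers never appear, and no outside
result is needed. We replace the other two stages by an invariant of the actual
algorithm, in which every core separately limits the radius. The ordering of the
clusters, the continuous process, the simulation and the exceptional case all
disappear.

Several ingredients come from earlier work. The algorithm, the radius of the
cores, the sampling bound and the plan of extracting one whole core at a time
are from~\cite{minsum}, as is the use of the triangle inequality on two
overlapping balls. Defining cores by Markov's inequality, and contradicting
stability by moving points on which the optimum and the target agree, are ideas
of~\cite{bbg}. For $k$-means and $k$-median, Ostrovsky et al.~\cite{orss} and
Awasthi et al.~\cite{abs} separate two centers by reassigning one whole cluster
to the other; our transfer is a partial version of that move. Balcan and
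Braverman~\cite{bb} give further results on min-sum stability in the setting
where all distances are known.

\section{Preliminaries}

Let $S$ be a set of $n$ points with an unknown metric $d$. A one versus all
query at $l\in S$ reveals $d(l,s)$ for every $s\in S$. The \emph{balanced
$k$-median} cost of a partition $C=\{C_1,\ldots,C_k\}$ of $S$ is
\[
  \Psi(C)=\sum_{i=1}^{k}|C_i|\,\min_{c\in C_i}\sum_{x\in C_i}d(x,c),
\]
and $\OPT$ is its least value. A point $c$ attaining the inner minimum is a
\emph{median} of $C_i$. The error of $C$ with respect to the unknown target
clustering $C_T=\{C_{T,1},\ldots,C_{T,k}\}$ is
\[
  \dist(C,C_T)=\min_{\sigma}\frac1n\sum_{i=1}^{k}|C_i\setminus C_{T,\sigma(i)}|,
\]
where $\sigma$ ranges over the permutations of $\{1,\ldots,k\}$.

\begin{definition}[\cite{bbg}]
The instance has the $(1+\alpha,\epsilon)$-property for balanced $k$-median if
$\Psi(C)\le(1+\alpha)\OPT$ implies $\dist(C,C_T)<\epsilon$.
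\end{definition}

The min-sum cost, which adds up all distances within clusters, lies between
$\Psi/2$ and $\Psi$~\cite{bcr}. As observed in~\cite{minsum}, the
$(2(1+\alpha),\epsilon)$-property for min-sum therefore implies the property
above. From now on we consider only $\Psi$.

We assume throughout that $\epsilon n\ge 1/2$. The proof in~\cite{minsum}
tacitly uses the stronger condition $\epsilon n\ge2$, in the inequality
$(3+120/\alpha)\epsilon n\ge(2+120/\alpha)\epsilon n+2$. Some such condition is
necessary (see Remark~\ref{rem:eps}).

\section{Algorithm Overview}

Algorithm~\ref{alg} is the procedure of~\cite{minsum}. It keeps a radius $r$ and
the set $U$ of points not yet clustered. Each landmark $l\in U$ has a \emph{ball}
\[
  B_l=\{s\in U : d(l,s)\le r\},
\]
which always refers to the current $U$ and $r$. Before moving to the next
radius $r'$, the algorithm tests whether the largest ball has more than $T/r'$
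points. If it does, that ball and all balls meeting it are removed as one
cluster.

\begin{algorithm}[ht]
\caption{Landmark-Clustering-Min-Sum($S,k,n',T$)}
\label{alg}
\begin{algorithmic}[1]
\STATE draw $n'$ landmarks uniformly from $S$, call their set $L$, and query each;
\STATE $U=S$, $r=0$, $t=1$;
\WHILE{$t\le k$ and $L\cap U\ne\emptyset$}
\STATE $r'=\min\{d(l,s) : l\in L\cap U,\ s\in U,\ d(l,s)>r\}$, where
$\min\emptyset=\infty$;
\STATE let $B$ be a ball with the most points;
\IF{$|B|\cdot r'>T$}
\STATE let $C_t$ be the union of the balls that meet $B$;
\STATE $U=U\setminus C_t$, $t=t+1$;
\ELSE
\STATE $r=r'$;
\ENDIF
\ENDWHILE
\STATE add each point of $U$ to the cluster of its nearest clustered landmark;
\RETURN the clusters;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $(S,d)$ has the $(1+\alpha,\epsilon)$-property for balanced
$k$-median, that $\OPT$ is given, and that every target cluster has at least
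$(6+240/\alpha)\epsilon n$ points. For $0<\delta<1$ let
\[
  T=\frac{\alpha\OPT}{40\epsilon n},\qquad
  n'=\left\lceil\frac{1}{(3+120/\alpha)\epsilon}\ln\frac{k}{\delta}\right\rceil .
\]
Then with probability at least $1-\delta$, Algorithm~\ref{alg} returns a
$k$-clustering $C$ with $\dist(C,C_T)<(1+120/\alpha)\epsilon$. It makes at most
$n'$ one versus all queries and runs in time $O(n'n\log n)$.
\end{theorem}

The error stated as $O(\epsilon/\alpha)$ in~\cite{minsum} is
$(3+120/\alpha)\epsilon$ when written out, so the bound above is smaller for
every $\alpha$.

The intuition is that each cluster has a core whose diameter is less than $T$
divided by its size. A landmark in the core collects all of it before the radius
exceeds this value, and its ball then stops the radius from going further until
the core is removed. The other cores are more than four times as far away, so
they are out of reach when the removal happens.

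\section{Algorithm Analysis}

We begin with the implementation and the runtime. We then state three properties
of the cores, derive Theorem~\ref{thm:main} from them, and prove them in
Lemma~\ref{lem:structure}.

\subsection{Algorithm Description}\label{sec:description}

Algorithm~\ref{alg} restates the full procedure (Algorithm~2) of~\cite{minsum},
with pairs at equal distance handled together. Our $r$ and $r'$ are called $r_1$
and $r_2$ there. When $r'=\infty$ every ball equals $U$, so line~7 reports all
remaining points as one cluster, which is the stopping rule of~\cite{minsum}.
Note that $r'$ is recomputed after each removal. The printed pseudocode
of~\cite{minsum} omits this update, but the proof there presupposes it and the
theorem requires it (see Remark~\ref{rem:update}).

To implement the algorithm, store the $|L|n$ landmark-point distances in a table
and sort them. Since $|L|\le n$, this takes $O(|L|n\log n)$ time. A pair that is
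ineligible in line~4 stays ineligible, so $r'$ is found by a pointer that only
moves forward, and there are at most $|L|n+k$ iterations. Keep the ball sizes in
a priority queue; each pair causes at most one increment and one decrement.
Membership in a ball is a table lookup. Finding the balls that meet $B$, and the
sizes that must be decremented, takes $O(|L|)$ lookups per newly clustered
point. A ball is listed, in time $O(n)$, only in the iteration that clusters its
landmark. Line~13 takes $O(|L|n)$ time. The total is $O(n'n\log n)$.

\subsection{Structure of the Clustering Instance}\label{sec:structure}

Let $C^*=\{C_1^*,\ldots,C_k^*\}$ be an optimal clustering, with medians $c_i$
and sizes $n_i=|C_i^*|$. By stability we can number its clusters so that fewer
than $\epsilon n$ points have different indices in $C^*$ and $C_T$. Define the
\emph{cores}
\[
  X_i=\{x\in C_i^*\cap C_{T,i} : n_i\,d(x,c_i)\le T/3\}.
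\]
Let $Z$ be the set of points in no core, and let $b=(1+120/\alpha)\epsilon n$.
Lemma~\ref{lem:structure} shows that for every $i$:
\begin{enumerate}
\item $|Z|<b$ and $|X_i|>b+4\epsilon n$.
\item $(|X_i|+|Z|)\,d(x,y)\le T$ for all $x,y\in X_i$.
\item $|X_i|\,d(x,y)>4T$ for all $x\in X_i$ and $y\in X_j$ with $j\ne i$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By property~1 each core has more than $(3+120/\alpha)\epsilon n$ points, so the
landmarks miss $X_i$ with probability at most $e^{-n'|X_i|/n}\le\delta/k$. Hence
with probability at least $1-\delta$ every core $X_i$ contains a landmark $l_i$,
and we assume this from now on. Call a core \emph{active} if it is contained in
$U$. We claim that the loop maintains the following invariant.
\begin{quote}
\emph{Each cluster formed so far contains one core and meets no other, and each
active core $X_i$ satisfies $|X_i|\,r\le T$.}
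\end{quote}
This is true at the start, when $r=0$. Suppose that it holds at the beginning of
an iteration. For every active core $X_i$,
\begin{equation}\label{eq:either}
  X_i\subseteq B_{l_i}\qquad\text{or}\qquad(|X_i|+|Z|)\,r'\le T .
\end{equation}
Indeed, if some $x\in X_i$ lies outside $B_{l_i}$, then $r'\le d(l_i,x)$ and
property~2 applies. The first alternative implies $|X_i|\le|B|$, because $B$ is
a largest ball.

If the test in line~6 fails, then $|B|\,r'\le T$. Either alternative
in~\eqref{eq:either} now gives $|X_i|\,r'\le T$, so setting $r=r'$ preserves the
invariant.

If the test succeeds, then $|B|\,r'>T$. Some core is active, as fewer than $k$
clusters have been formed, and either alternative for that core gives $|B|>|Z|$.
Thus $B$ contains a point $x$ of some core $X_i$, which is active by the
invariant. Every point of $C_t$ lies in a ball meeting $B$, so its distance from
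$x$ is at most $4r\le4T/|X_i|$. By property~3,
\[
  B\subseteq C_t\subseteq X_i\cup Z .
\]
In particular $(|X_i|+|Z|)\,r'\ge|B|\,r'>T$, and~\eqref{eq:either} forces
$X_i\subseteq B_{l_i}$. This ball meets $B$ at $x$, so $X_i\subseteq C_t$. Since
$r$ has not changed, the invariant is preserved.

While fewer than $k$ clusters exist there is an active core, and hence a
landmark in $U$. The loop therefore ends with $k$ clusters, one for each core.
Matching the cluster that contains $X_i$ with $C_{T,i}$ misclassifies only
points of $Z$, so the error is less than $b/n=(1+120/\alpha)\epsilon$. All
queries are made in line~1, and the runtime was bounded in
Section~\ref{sec:description}. \qed
\end{proof}

\begin{lemma}\label{lem:structure}
Under the hypotheses of Theorem~\ref{thm:main}, the cores have properties 1--3
of Section~\ref{sec:structure}.
\end{lemma}

\begin{proof}
The numbers $n_i\,d(x,c_i)$, taken over all $i$ and $x\in C_i^*$, sum to
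$\OPT=(120\epsilon n/\alpha)(T/3)$. At most $120\epsilon n/\alpha$ of them
exceed $T/3$. Adding the points on which $C^*$ and $C_T$ disagree gives $|Z|<b$.
We have $X_i=C_{T,i}\setminus Z$ and $|C_{T,i}|\ge2b+4\epsilon n$, which proves
property~1.

Also $n_i>|C_{T,i}|-\epsilon n>2b$, so $|Z|<n_i/2$. Since
$X_i=C_i^*\setminus Z$, it follows that
\[
  |X_i|>n_i/2\qquad\text{and}\qquad|X_i|+|Z|<3n_i/2 .
\]
Two points of $X_i$ are within $2T/(3n_i)$ of each other, so the second
inequality gives property~2.

By the first inequality, property~3 follows if $d(x,y)>8T/\min(n_i,n_j)$ for all
$x\in X_i$ and $y\in X_j$ with $i\ne j$. This claim is symmetric, so suppose for
a contradiction that $n_j\le n_i$ and $d(x,y)\le8T/n_j$. Then every $z\in X_i$
satisfies
\[
  d(z,c_j)\le d(z,x)+d(x,y)+d(y,c_j)
  \le\frac{2T}{3n_i}+\frac{8T}{n_j}+\frac{T}{3n_j}\le\frac{9T}{n_j}.
\]
Let $m=\lceil\epsilon n\rceil\le2\epsilon n$. By property~1 every core has more
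than $2m$ points. Form $C'$ from $C^*$ by moving a set
$A\subseteq X_i\setminus\{c_i\}$ of $m$ points into cluster $j$.

The clustering $C'$ is nearly optimal. We bound its cost using the old medians,
which stay in their clusters. Only the cost of cluster $j$ can grow, so
\[
  \Psi(C')-\OPT\le m\sum_{z\in C_j^*}d(z,c_j)+(n_j+m)\,m\,\frac{9T}{n_j}
  \le m\left(\frac{\OPT}{n_j}+18T\right),
\]
where we used $m\le n_j$. Since $n_j>2b>40\epsilon n/\alpha$, we have
$\OPT/n_j\le T$. The increase is therefore at most
$19mT\le38\epsilon nT\le\alpha\OPT$.

However, $C'$ is far from the target. The identity matching misclassifies the
$m$ points of $A$. Any other matching has $\sigma(h)\ne h$ for some $h$, and
misclassifies all of $X_h\setminus A$, which has more than $m$ points. Hence
$\dist(C',C_T)\ge m/n\ge\epsilon$, contradicting the
$(1+\alpha,\epsilon)$-property. \qed
\end{proof}

This completes the proof. The remarks below show that the two conventions we
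made explicit are needed for the original statement as well.

\begin{remark}\label{rem:eps}
The theorem fails if $\epsilon n$ may be arbitrarily small. Let the target
consist of two groups of $n/2\ge2$ points, with distance $1$ inside a group and
$D>(1+\alpha)n^2$ between groups. Every other $2$-clustering costs at least $D$,
so the $(1+\alpha,\epsilon)$-property holds for all $\epsilon>0$. For small
$\epsilon$ the size condition holds and $T\ge nD$. The algorithm then returns a
single cluster, with error $1/2$.
\end{remark}

\begin{remark}\label{rem:update}
The theorem also fails if $r_2$ is not updated after a removal in Algorithm~2
of~\cite{minsum}. Take groups $G_1,G_2,G_3$ of sizes $2q,q,q$ with internal
distances $1$, and a point $p$ at distance $q/20$ from each point of $G_1$. Let
all other distances equal a sufficiently large $D$. For large $q$ the hypotheses
hold with $\alpha=1$, $\epsilon n=2$ and target $G_1\cup\{p\},G_2,G_3$. Here
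$T=(6.1+o(1))q^2/80$ lies between $q^2/20$ and $q^2/10$. If each group has a
landmark, then at $r_1=1$ and $r_2=q/20$ only $G_1$ is removed. All pairs still
to be processed have distance $D$, so without the update no further test is
made, and $G_2$ is merged with $G_3$.
\end{remark}

\section{Conclusion}

The guarantee for \emph{Landmark-Clustering-Min-Sum} rests on two facts about
each core $X_i$. Stability keeps every other core farther than $4T/|X_i|$ from
it, and its own landmark keeps the radius at most $T/|X_i|$ until it is removed.
The objective function is used only in Lemma~\ref{lem:structure}, so the same
analysis applies to any data whose target clusters have cores with
properties~1--3.

\end{document}
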